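# Adaptive Methods for Saddle Point Problems — The Cost of the Ellipticity and Inf-Sup Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive wavelet schemes solve a saddle point problem to accuracy $\varepsilon$ in $O(\varepsilon^{-1/s})$ operations when the solution has best $N$-term rate $s$ within the compressibility range. We ask how the constant in this bound must depend on the ellipticity constant $\alpha$ and the inf-sup constant $\beta$. We consider normalized problems in $\ell_2$ with a positive semidefinite leading block and boundedly many entries per row, accessed row by row together with an ordered list of the data. Let $\kappa=\alpha^{-1}+\beta^{-2}$ if ellipticity holds on the whole space, and $\kappa=\alpha^{-1}\beta^{-2}$ if it is only required on the kernel of the constraint. For large $\kappa$ and small $\varepsilon$, every deterministic or randomized algorithm needs at least $c\,\kappa^{\max\{1,1/(2s)\}}\varepsilon^{-1/s}$ operations in the worst case. A new deterministic scheme, which is given $s$, $\kappa$ and a bound for the approximation norm of the solution, attains this bound up to a constant for $s<1/2$ and up to a power of $\log\kappa$ otherwise, apart from logarithmic costs for sorting and searching. Hence conjugate gradient acceleration is impossible in the worst case. For $s>1/2$, squaring the condition number bound can be avoided under full ellipticity but not under ellipticity on the kernel. For $s^*$-compressible matrices the upper bound persists with an extra factor $\kappa^{3/\bar s}$, where $s<\bar s<s^*$.

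**Key Words:** Saddle point problems, best $N$-term approximation, inf-sup constant, lower complexity bounds, local time stepping.

## 1. Introduction

Dahlke, Dahmen and Urban [8] proved that an adaptive Uzawa iteration in wavelet coordinates reproduces the rate $N^{-s}$ of best $N$-term approximation at linear cost. The exponent in their work bound $C\varepsilon^{-1/s}$ cannot be improved. What remains is the constant $C$, and three features of [8] bear on it.

First, the Uzawa iteration is preferred there to the least squares formulation of [6], in part so that condition numbers are not squared. Second, conjugate gradient steps are proposed as a further improvement. Third, an augmented Lagrangian puts forms that are elliptic only on the kernel of the constraint on the same footing as fully elliptic ones. We determine how much any algorithm can achieve in these three respects.

Suppose that the leading block is positive semidefinite and that the system matrix has boundedly many entries per row. Let $\alpha$ and $\beta$ be the ellipticity and inf-sup constants, and let $s>1/2$ for the moment. In the access model of Section 2.3, the best possible worst case constant has the following size, up to a squared logarithm.

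| ellipticity | bound for the condition number | best constant $C$ |
|---|---|---|
| on the whole space | $\alpha^{-1}+\beta^{-2}$ | $\alpha^{-1}+\beta^{-2}$ |
| on the kernel only | $\alpha^{-1}+\beta^{-2}$ | $\alpha^{-1}\cdot\beta^{-2}$ |

The two classes have the same stability bound, yet the cost is a *sum* for one and a *product* for the other. For $s<1/2$ the last column is raised to the power $1/(2s)$, and no logarithm is lost.

The lower bounds measure the cost of *finding* the significant coefficients. The main example is a flow through a binary tree with one hidden outlet. For the upper bound we abandon nested iterations, in which the inner and outer step counts multiply. We integrate a single evolution equation, and each coefficient has its own time step, which decreases as the coefficient grows.

Rate optimality is by now known for wavelet schemes without coarsening [11] and for several finite element methods for the Stokes problem [9, 10, 14]. Sharp stability estimates in terms of $\alpha$ and $\beta$ are given in [15]. As far as we know, the dependence of the adaptive complexity on these constants has not been determined.

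The closest quantitative results concern minimization. Greedy and thresholding methods compete with an $N$-sparse vector by using about $N$ times the condition number many terms [2, 19], and the question whether this factor is necessary is studied in [16]. Applied to the normal equations, these methods lead to the factor $(\alpha^{-1}+\beta^{-2})^2$. Accelerated local solvers exist for M-matrices and PageRank [7, 17, 21]. Our example shows that a general positive definite matrix admits no local solver whose cost is the sparsity times the square root of the condition number. Query lower bounds for one coordinate of a solution, which need not be sparse, are proved in [1]. Coordinate methods for sparse matrix games are developed in [4].

Several ingredients of our scheme are borrowed. Changing the sign of the constraint equation is classical [3], and adding a least squares term to the resulting operator is the device of [18]. The parametrization by a hyperbolic sine comes from exponentiated gradient methods [12, 13]. Updating a variable only when a threshold is crossed is the principle of event-triggered control [20]. Our contribution to the algorithm is the choice of local time steps, together with an energy estimate that bounds both the error and the total number of updates.

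Section 2 fixes the problem classes and the cost model. Section 3 develops the basic routine, and Section 4 derives the upper bounds. The lower bounds are proved in Section 5, and Section 6 draws the conclusions for [8].

## 2. Saddle Point Problems

**2.1. The Setting.** We start from the problem in Riesz basis coordinates, see [8, Section 2]. Let $\mathcal J$ be the disjoint union of two countably infinite sets $\mathcal J_X$ and $\mathcal J_M$, and consider in $\ell_2(\mathcal J)$

$$
Lx:=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=F. \tag{2.1.1}
$$

All unmarked norms are $\ell_2$ norms or the induced operator norms. Let $0<\alpha,\beta\le 1/2$. We always assume

$$
A=A^T\ge 0,\qquad \|A\|\le1,\qquad \|B\|\le 1,\qquad \|B^Tq\|\ge\beta\|q\|\quad (q\in\ell_2(\mathcal J_M)). \tag{2.1.2}
$$

We distinguish two classes and attach a number $\kappa$ to each:

$$
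\begin{aligned}
&\text{(I)}&&\langle Av,v\rangle\ge\alpha\|v\|^2\ \text{ for all } v\in\ell_2(\mathcal J_X), &&\kappa:=\alpha^{-1}+\beta^{-2};\\
&\text{(II)}&&\langle Av,v\rangle\ge\alpha\|v\|^2\ \text{ for all } v\in\ker B, &&\kappa:=\alpha^{-1}\beta^{-2}.
\end{aligned}
$$

In both classes $\kappa\ge6$ and $L$ is an isomorphism. We will use the splitting $w=w_0+w_1$ with $w_0\in\ker B$ and $w_1\in(\ker B)^\perp=\operatorname{ran}B^T$. If $w_1=B^Tq$, then $\|w_1\|^2=\langle Bw,q\rangle$, so

$$
\|w_1\|\le\beta^{-1}\|Bw\|. \tag{2.1.3}
$$

REMARK 2.1. *In both classes $\|L\|\le2$ and $\|L^{-1}\|\le C(\alpha^{-1}+\beta^{-2})$ with an absolute constant $C$.*

**Proof:** The first bound is clear, and we recall the standard argument for the second. Let $L(w,\pi)=(f,g)$ have norm one, and write $|v|_A:=\langle Av,v\rangle^{1/2}$. Then $\|w_1\|\le\beta^{-1}$. From $|w_0|_A^2=\langle f,w_0\rangle-\langle Aw_1,w_0\rangle$ we get $|w_0|_A\le\alpha^{-1/2}+\beta^{-1}$. Finally, $\|w_0\|\le\alpha^{-1/2}|w_0|_A$ and $\beta\|\pi\|\le1+|w_0|_A+\|w_1\|$. ∎

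A matrix is called *$D$-sparse* if every row and column has at most $D$ nonzero entries. Bounded matrices of this type belong to all the compressibility classes $\mathcal C_{s^*}$ of [5, 8].

**2.2. Best $N$-Term Approximation.** Fix $s>0$ and set $1/\tau=s+1/2$. Let $x_n^*$ be the $n$-th largest modulus of an entry of $x$. The solutions will range over

$$
U^s:=\{x:\ x_n^*\le n^{-1/\tau}\text{ for all }n\}=\{x:\ \#\{\lambda:|x_\lambda|\ge t\}\le t^{-\tau}\text{ for all }t>0\},
$$

the unit ball of weak $\ell_\tau$. Other radii are covered by scaling. For $x\in U^s$ the error of best $N$-term approximation satisfies

$$
\sigma_N(x)\le(2s)^{-1/2}N^{-s},\qquad N\ge1. \tag{2.2.1}
$$

Constants hidden in $\lesssim$ and $\sim$ depend only on $s$ unless stated otherwise. They never depend on $\alpha$, $\beta$ or $\varepsilon$.

**2.3. The Cost Model.** An algorithm knows the class and the numbers $\alpha,\beta,s,D,\varepsilon$. It learns about a $D$-sparse problem through two kinds of queries, modelled on Assumptions C and f of [8].

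* A *row query* at $\lambda\in\mathcal J$ returns $F_\lambda$ and the positions and values of the nonzero entries in row $\lambda$ of $L$.
* The $k$-th *list query* returns the position and value of the $k$-th largest entry of $F$ in modulus, or reports that no nonzero entry is left. Ties are broken by a fixed enumeration of $\mathcal J$.

The output is a finitely supported vector. In the lower bounds we count *only queries*. In the upper bounds we count queries, exact real operations including elementary functions, and accesses to dictionaries and priority queues. With balanced trees each such access costs a factor logarithmic in the number of stored items. We suppress this factor, as is done for sorting in [8].

## 3. An Adaptive Scheme with Local Time Steps

**3.1. An Equivalent System.** Let $J:=\operatorname{diag}(I,-I)$. We multiply (2.1.1) by $J+L$. With a view to compressible matrices we allow a small perturbation of $L$. Set

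$$
\omega:=\frac1{144},\qquad \mu:=\frac1{32\kappa}.
$$

LEMMA 3.1. *Let $L$ belong to class (I) or (II), and let $\|\tilde L-L\|\le\mu/6$. Then $G:=(J+\tilde L)\tilde L$ satisfies*

$$
\langle Ge,e\rangle\ge4\omega\|Ge\|^2+2\mu\|e\|^2,\qquad e\in\ell_2(\mathcal J). \tag{3.1.1}
$$

**Proof:** Consider first $G_0:=(J+L)L$. For $e=(w,\pi)$ one has

$$
Q:=\langle G_0e,e\rangle=\langle Aw,w\rangle+\|Aw+B^T\pi\|^2+\|Bw\|^2 .
$$

Thus $\|G_0e\|^2\le9\|Le\|^2\le9Q$. Since $\|Aw\|^2\le\langle Aw,w\rangle$, we also have $\beta^2\|\pi\|^2\le\|B^T\pi\|^2\le2Q$.

In class (I), $\alpha\|w\|^2\le Q$. In class (II), (2.1.3) gives $\|w_1\|^2\le\beta^{-2}Q$ and

$$
\alpha\|w_0\|^2\le\langle Aw_0,w_0\rangle\le2\langle Aw,w\rangle+2\beta^{-2}\|Bw\|^2\le2\beta^{-2}Q .
$$

In either class it follows that $\|e\|^2\le4\kappa Q$. Averaging the two lower bounds for $Q$ yields

$$
Q\ge8\omega\|G_0e\|^2+4\mu\|e\|^2 .
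$$

Now $\|G-G_0\|\le6\|\tilde L-L\|\le\mu$. Hence $\langle Ge,e\rangle\ge Q-\mu\|e\|^2$ and $2\|G_0e\|^2\ge\|Ge\|^2-2\mu^2\|e\|^2$. Since $8\omega\mu\le1$, (3.1.1) follows. ∎

**3.2. The Basic Routine.** The following routine approximates the solution of $Gy=b$, where $b\in\ell_2(\mathcal J)$. Its only parameter is a resolution $h>0$.

**FLOW** $[G,b,h]\to\bar z$

**(i)** Every index $\lambda$ carries a continuous function $\theta_\lambda(t)$, $0\le t\le 1$, the time $t_\lambda$ of its last refresh, and the stored value $\hat\theta_\lambda=\theta_\lambda(t_\lambda)$. Initially all of these are zero.

**(ii)** Between refreshes,

$$
z_\lambda:=h\sinh\hat\theta_\lambda,\qquad r:=b-Gz,\qquad \theta'=\frac\omega h\,r. \tag{3.2.1}
$$

**(iii)** The index $\lambda$ is *refreshed*, that is, $t_\lambda:=t$ and $\hat\theta_\lambda:=\theta_\lambda(t)$, as soon as a time $t<1$ is reached at which

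$$
|\theta_\lambda(t)-\hat\theta_\lambda|=1\qquad\text{or}\qquad(t-t_\lambda)\cosh\hat\theta_\lambda=1. \tag{3.2.2}
$$

**(iv)** Return $\bar z:=\int_0^1z(t)\,dt$.

The vectors $z$ and $r$ are piecewise constant and $\theta$ is piecewise linear, so no further time discretization is needed. After finitely many refreshes, $z$ has finite support and $\theta,r\in\ell_2$. Hence only finitely many indices are due before time one, and the next refresh is well defined. Simultaneous refreshes are processed in any order.

**3.3. Convergence.** Let $\varphi(t):=t\operatorname{arsinh}(2t)$.

PROPOSITION 3.2. *Let $G$ be bounded and satisfy (3.1.1). For any $y\in\ell_2(\mathcal J)$ put $\xi:=b-Gy$ and*

$$
\Gamma:=\sum_{\lambda}\varphi\Big(\frac{|y_\lambda|}h\Big)+\frac{\|\xi\|^2}{\mu h^2}. \tag{3.3.1}
$$

*Then* **FLOW** *performs at most $10\Gamma$ refreshes, and*

$$
\#\operatorname{supp}\bar z\le\Gamma,\qquad\|y-\bar z\|^2\le\frac{h^2\Gamma}{\omega\mu}. \tag{3.3.2}
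$$

**Proof:** Let $t\le1$ be any time reached after finitely many refreshes, and set

$$
E(t):=\sum_\lambda(\cosh\theta_\lambda(t)-1),\qquad S(t):=\int_0^t\|\theta'\|^2 .
$$

The refreshes of $\lambda$ divide $[0,t]$ into intervals. Let $[t_1,t_2]$ be one of them, with stored value $\hat\theta=\theta_\lambda(t_1)$ and increment $\Delta=\theta_\lambda(t_2)-\hat\theta$. By (3.2.2), $|\Delta|\le1$ and $(t_2-t_1)\cosh\hat\theta\le1$. The addition formula and the Cauchy–Schwarz inequality give

$$
\cosh(\hat\theta+\Delta)-\cosh\hat\theta-\Delta\sinh\hat\theta
\le(\exp|\Delta|-1-|\Delta|)\cosh\hat\theta
\le\Delta^2\cosh\hat\theta\le\int_{t_1}^{t_2}|\theta_\lambda'|^2 .
$$

Summing over all intervals and indices gives $E(t)\le h^{-1}\int_0^t\langle z,\theta'\rangle+S(t)$. With $e:=y-z$ this reads

$$
E(t)-\frac{\langle y,\theta(t)\rangle}h\le S(t)-\frac\omega{h^2}\int_0^t\langle e,r\rangle. \tag{3.3.3}
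$$

We have $r=Ge+\xi$, so $\|Ge\|^2\ge\frac12\|r\|^2-\|\xi\|^2$. Also $|\langle e,\xi\rangle|\le\mu\|e\|^2+\|\xi\|^2/(4\mu)$. Therefore (3.1.1) implies

$$
\langle e,r\rangle\ge2\omega\|r\|^2+\mu\|e\|^2-\mu^{-1}\|\xi\|^2. \tag{3.3.4}
$$

By (3.2.1), the first term on the right contributes $-2S(t)$ to (3.3.3).

For $a\ge0$ the function $\vartheta\mapsto a\vartheta-\frac12(\cosh\vartheta-1)$ is maximal at $\sinh\vartheta=2a$, so it is bounded by $\varphi(a)$. Consequently $\langle y,\theta\rangle/h\le\frac12E+\sum_\lambda\varphi(|y_\lambda|/h)$. Inserting this and (3.3.4) into (3.3.3), we obtain

$$
\frac12E(t)+S(t)+\frac{\omega\mu}{h^2}\int_0^t\|y-z\|^2\le\Gamma. \tag{3.3.5}
$$

We now count the refreshes up to time $t$. An interval ended by the first condition in (3.2.2) has $|\Delta|=1$ and length at most one. It contributes at least one to $S(t)$, so there are at most $\Gamma$ such intervals. The first refresh of any index is of this kind, because the second condition cannot hold for $t_\lambda=\hat\theta_\lambda=0$ and $t<1$. Hence the set $\Lambda$ of refreshed indices satisfies $\#\Lambda\le\Gamma$.

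On an interval ended by the second condition, the integral of $\cosh\hat\theta_\lambda$ equals one. Moreover $\cosh\hat\theta_\lambda\le3\cosh\theta_\lambda$ throughout. The number of these intervals is therefore at most

$$
3\int_0^t\sum_{\lambda\in\Lambda}\cosh\theta_\lambda\le3\Big(\#\Lambda+\sup_{[0,t]}E\Big)\le9\Gamma .
$$

The bound $10\Gamma$ thus holds for every finite initial segment of refreshes, so the routine reaches $t=1$. Since $\operatorname{supp}\bar z\subset\Lambda$, (3.3.2) follows from (3.3.5) and Jensen's inequality. ∎

## 4. Complexity Analysis

**4.1. The Cost of FLOW.** We apply the routine with

$$
G=(J+\tilde L)\tilde L,\qquad b=(J+\tilde L)(F-\bar F), \tag{4.1.1}
$$

where $\bar F$ is a given finitely supported vector. The vector $b$ is never assembled.

LEMMA 4.1. *Let $\tilde L$ be as in Lemma 3.1 and $D$-sparse, with rows and columns available at cost $O(D)$. Suppose that $\#\{\lambda:|F_\lambda|\ge t\}\le C_Ft^{-\tau}$ for all $t>0$. Then the cost of* **FLOW** *for (4.1.1) is at most an absolute constant times*

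$$
D^3(1+\Gamma+C_Fh^{-\tau})+D^2\,\#\operatorname{supp}\bar F .
$$

**Proof:** An entry of $b$ costs $O(D)$ operations and a column of $G$ costs $O(D^2)$.

By list queries we collect all $\lambda'$ with $|F_{\lambda'}|\ge h/(4\sqrt{D+1})$. Since $\tau<2$, there are $O(DC_Fh^{-\tau})$ of them. We add the support of $\bar F$. Then we create a record for every $\lambda$ such that $(J+\tilde L)_{\lambda,\lambda'}\ne0$ for one of these $\lambda'$.

The rows of $J+\tilde L$ have at most $D+1$ entries and norm at most $4$. Hence every index without a record satisfies $|b_\lambda|\le h$. As long as $r_\lambda=b_\lambda$, such an index has $\theta_\lambda(t)=t\omega b_\lambda/h$ and is not refreshed. Its record can therefore be created from this formula when $r_\lambda$ is first modified.

A record holds $t_\lambda$, $\hat\theta_\lambda$, the current linear piece of $\theta_\lambda$, and the integral of $z_\lambda$ up to $t_\lambda$. The next refresh times are kept in a priority queue. A refresh changes one entry of $z$, and hence at most $D(D+1)$ entries of $r$. Creating or updating the affected records costs $O(D^3)$ operations. Proposition 3.2 completes the proof. ∎

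**4.2. The Size of $\Gamma$.** For $H\ge3$ define

$$
\gamma(H):=\begin{cases}H\log H,&s>1/2,\\ H\log^2H,&s=1/2,\\ H^\tau,&s<1/2,\end{cases}
\qquad
W(\kappa):=\begin{cases}\kappa\log^2\kappa,&s>1/2,\\ \kappa\log^4\kappa,&s=1/2,\\ \kappa^{1/(2s)},&s<1/2.\end{cases}
$$

LEMMA 4.2. *Let $x\in U^s$ and $y=x-\bar x$, where $\#\operatorname{supp}\bar x\le N$ and $\|y\|\lesssim N^{-s}$. Then for $h=N^{-1/\tau}/H$,*

$$
\sum_\lambda\varphi(|y_\lambda|/h)\lesssim N\gamma(H).
$$

**Proof:** Let $\Lambda_0$ consist of $\operatorname{supp}\bar x$ and the positions of the $N$ largest entries of $x$. Put $a_\lambda:=N^{1/\tau}|y_\lambda|$. Then $\sum_\lambda a_\lambda^2\lesssim N$, and since $\#\Lambda_0\le2N$, also $\sum_{\Lambda_0}a_\lambda\lesssim N$. Because

$$
\varphi(Ha)\le Ha\log(1+4Ha)\le Ha(\log H+4a),
$$

the indices in $\Lambda_0$ contribute $\lesssim NH\log H\lesssim N\gamma(H)$.

Outside $\Lambda_0$ we have $y=x$. As $\varphi$ is increasing, these indices contribute at most

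$$
\sum_{n>N}\varphi\big(H(n/N)^{-1/\tau}\big)\le N\tau H^\tau\int_0^H\varphi(t)\,t^{-\tau-1}\,dt .
$$

Since $\varphi(t)\le\min\{2t^2,\,t\log(1+4t)\}$, the integral is $O(H^{1-\tau}\log H)$ for $\tau<1$, $O(\log^2H)$ for $\tau=1$, and $O(1)$ for $1<\tau<2$. ∎

**4.3. The Complete Scheme.** Set

$$
C_0:=2+(2s)^{-1/2},\qquad H:=C_1\sqrt{\kappa W(\kappa)},\qquad\delta:=c_1/\kappa .
$$

The constants $C_1\ge3$ and $0<c_1\le1/192$ depend only on $s$ and are fixed in the next proof. Let $\|\tilde L-L\|\le\delta$, so that Lemma 3.1 applies.

**SOLVE** $[\varepsilon]\to\bar x$

**(i)** Set $N:=1$ and $\bar x:=0$.

**(ii)** If $C_0N^{-s}\le\varepsilon$, stop. Otherwise replace $N$ by $2N$.

**(iii)** Compute a finitely supported $\bar F$ with $\|L\bar x-\bar F\|\le\delta N^{-s}$.

**(iv)** With $G,b$ from (4.1.1) and $h:=N^{-1/\tau}/H$, call **FLOW** $[G,b,h]\to\bar z$.

**(v)** Replace $\bar x$ by a best $N$-term approximation of $\bar x+\bar z$ and go to (ii).

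PROPOSITION 4.3. *Let $x\in U^s$. Whenever step (ii) is entered,*

$$
\#\operatorname{supp}\bar x\le N,\qquad\|x-\bar x\|\le C_0N^{-s}. \tag{4.3.1}
$$

*In step (iv), the quantity $\Gamma$ formed with $y=x-\bar x$ satisfies $\Gamma+h^{-\tau}\lesssim W(\kappa)N$.*

**Proof:** Initially (4.3.1) holds because $\|x\|\le1+\sigma_1(x)\le C_0$. Assume that it holds on entering (ii). After $N$ is doubled, $\|y\|\le2^sC_0N^{-s}$. Furthermore,

$$
\xi=b-Gy=(J+\tilde L)\big((L\bar x-\bar F)+(L-\tilde L)y\big),
$$

so $\|\xi\|\lesssim\delta N^{-s}$. By Lemma 4.2 and (3.3.1),

$$
\frac{h^2\Gamma}{\omega\mu}\lesssim\Big(\frac{\kappa\gamma(H)}{H^2}+c_1^2\Big)N^{-2s}=\Big(\frac{\gamma(H)}{C_1^2W(\kappa)}+c_1^2\Big)N^{-2s},
$$

with a constant independent of $C_1$ and $c_1$. For $s<1/2$ one has $\gamma(H)=C_1^\tau W(\kappa)$ with $\tau<2$. For $s\ge1/2$ one has $\gamma(H)\lesssim C_1(\log C_1)^2W(\kappa)$. We can therefore fix $C_1$ and $c_1$, depending only on $s$, such that

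$$
\frac{h^2\Gamma}{\omega\mu}\le N^{-2s}. \tag{4.3.2}
$$

This gives $\Gamma\le\omega\mu H^2N\lesssim W(\kappa)N$. In addition, $h^{-\tau}=NH^\tau\lesssim N\gamma(H)\lesssim W(\kappa)N$.

By (4.3.2) and Proposition 3.2, $v:=\bar x+\bar z$ satisfies $\|x-v\|\le N^{-s}$. The error after step (v) is then at most

$$
\|x-v\|+\sigma_N(v)\le2\|x-v\|+\sigma_N(x)\le C_0N^{-s},
$$

where we used (2.2.1). ∎

THEOREM 4.4. *Let $L$ belong to class (I) or (II), let $x\in U^s$ and $0<\varepsilon\le1$. Then* **SOLVE** *returns $\bar x$ with $\|x-\bar x\|\le\varepsilon$ and $\#\operatorname{supp}\bar x\lesssim\varepsilon^{-1/s}$.*

*(a) If $L$ is $D$-sparse, the cost is at most $C(s,D)\,W(\kappa)\,\varepsilon^{-1/s}$.*

*(b) Let $A,B\in\mathcal C_{s^*}$ and $s<\bar s<s^*$. Assume that the nonzero entries in any row or column of the compressed matrices are available at unit cost each, and that $F$ is accessed as in Section 2.3. Then the cost is at most $C\kappa^{3/\bar s}W(\kappa)\,\varepsilon^{-1/s}$, where $C$ depends only on $s$, $\bar s$ and the compressibility constants.*

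**Proof:** The first assertions follow from (4.3.1). Since $N$ doubles in each pass and ends at $N\lesssim\varepsilon^{-1/s}$, it suffices to bound the cost of one pass by the stated factor times $N$. Step (v) costs $O(N+\Gamma)$.

(a) Take $\tilde L=L$ and $\bar F=L\bar x$, which costs $O(DN)$. The entries of $L$ are bounded by one. Hence $|F_\lambda|\ge t$ forces $|x_{\lambda'}|\ge t/D$ for some $\lambda'$ with $L_{\lambda,\lambda'}\ne0$, and we may take $C_F=D^{1+\tau}$. Now apply Lemma 4.1 and Proposition 4.3.

(b) We use three facts about $\mathcal C_{s^*}$ from [5], see also [8, Definition 4.3, Proposition 4.4, Remark 4.5]. Let $1/\bar\tau=\bar s+1/2$.

* For every $D$ there is a $D$-sparse $\tilde L$ with $\|L-\tilde L\|\le CD^{-\bar s}$.
* $L$ is bounded on weak $\ell_\tau$.
* For finitely supported $v$ and $\zeta>0$, the routine **APPLY** approximates $Lv$ within $\zeta$. Its cost and output size are at most $C\big(\|v\|_{\ell^w_{\bar\tau}}^{1/\bar s}\zeta^{-1/\bar s}+\#\operatorname{supp}v\big)$.

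The first two facts allow $D\le C\kappa^{1/\bar s}$ and $C_F\le C$. In step (iii) we have, for $n\le N$,

$$
\bar x^*_{2n-1}\le x_n^*+n^{-1/2}\|x-\bar x\|\lesssim n^{-1/\tau}.
$$

Since $\bar x$ has at most $N$ entries, $\|\bar x\|_{\ell^w_{\bar\tau}}\le CN^{\bar s-s}$. Thus **APPLY** with $\zeta=\delta N^{-s}$ produces $\bar F$ with cost and support size at most $C\kappa^{1/\bar s}N$. Lemma 4.1 and Proposition 4.3 give the claim. ∎

## 5. Lower Bounds

**5.1. A Search Problem.** Both of our examples hide $N$ independent objects, each in one of $m$ places. The following lemma is a version of the usual averaging argument for unordered search.

LEMMA 5.1. *Let $m$ be a positive multiple of $4$. Consider problems indexed by $j=(j_1,\dots,j_N)\in\{1,\dots,m\}^N$ with the following properties.*

*(1) For each row query there is a pair $(i,k)$ such that the answer depends on $j$ at most through the truth of the statement $j_i=k$.*

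*(2) The answers to the first $Nm$ list queries do not depend on $j$.*

*(3) There are disjoint sets $\Lambda_1,\dots,\Lambda_N\subset\mathcal J$ such that $x|_{\Lambda_i}$ depends only on $j_i$, and its $m$ possible values have mutual distances at least $a$.*

*Then a randomized algorithm that makes at most $Nm/20$ queries in expectation on each of these problems has mean square error at least $a^2N/16$ on one of them.*

**Proof:** Draw $j$ uniformly at random. We call a row query with pair $(i,k)$ a test of $k$ in group $i$. Let $Q$ be the total number of queries, $Q_i$ the number of tests in group $i$, and $d_i$ the error of the output on $\Lambda_i$.

Fix $i$, the random choices of the algorithm, and all $j_{i'}$ with $i'\ne i$. Simulate the algorithm with negative answers to all tests in group $i$. Interrupt it before it exceeds $m/4$ such tests or $Nm$ queries. Let $Z$ be the set of values tested in group $i$, so that $\#Z\le m/4$.

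If $j_i\notin Z$, the true run agrees with the simulation up to the interruption. If moreover $Q_i\le m/4$ and $Q\le Nm$, its output is that of the simulation, which does not depend on $j_i$. By (3), this output has $d_i<a/2$ for at most one value of $j_i$. Hence

$$
\mathbb P\big(Q\le Nm,\ Q_i\le m/4,\ d_i<a/2\big)\le\frac14+\frac1m\le\frac12 .
$$

Markov's inequality and $\sum_iQ_i\le Q$ now give

$$
\sum_{i=1}^N\mathbb P(d_i\ge a/2)\ge\frac N2-N\frac{\mathbb EQ}{Nm}-\frac{4\,\mathbb EQ}m\ge\frac N4 .
$$

The mean square error, averaged over $j$, is therefore at least $a^2N/16$. ∎

**5.2. Three Saddle Point Problems.** Let $T$ be a matrix with countably infinite row and column sets such that

$$
\|T\|\le\frac34,\qquad\|Tv\|^2\ge\frac2\kappa\|v\|^2\quad\text{for all }v. \tag{5.2.1}
$$

From $T$ and a vector $v$ we build a problem as follows.

| class | $A$ | $B$ | solution $(u;p)$ | data $F$ |
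|---|---|---|---|---|
| (I), $\alpha<\beta^2$ | $\operatorname{diag}(T^TT,I)$ | $(0,\ I)$ | $(v,0;\,0)$ | $(T^TTv,0;\,0)$ |
| (I), $\alpha\ge\beta^2$ | $I$ | $T^T$ | $(0;\,v)$ | $(Tv;\,0)$ |
| (II) | $\operatorname{diag}(0,I)$ | $(T,\ -\beta I)$ | $(v,0;\,0)$ | $(0,0;\,Tv)$ |

The index sets are identified with $\mathcal J_X$ and $\mathcal J_M$ by fixed bijections.

LEMMA 5.2. *Each of these problems satisfies (2.1.2) and belongs to the indicated class.*

**Proof:** The norm bounds and $A\ge0$ are clear, using $\|B\|^2\le9/16+\beta^2<1$ in the last line.

In the first line $\kappa\le2/\alpha$, so $T^TT\ge\alpha I$, and $B^T$ is an isometry. In the second line $\kappa\le2/\beta^2$, so $\|B^Tq\|\ge\beta\|q\|$.

In the third line $BB^T\ge\beta^2I$. If $u=(v_1,v_2)\in\ker B$, then $\beta v_2=Tv_1$, and (5.2.1) gives $\|v_2\|^2\ge2\alpha\|v_1\|^2$. Thus

$$
\langle Au,u\rangle=\|v_2\|^2\ge\alpha\|v_1\|^2+\tfrac12\|v_2\|^2\ge\alpha\|u\|^2 .\qquad∎
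$$

The third line explains the product in class (II). The constraint magnifies $Tv_1$ by $1/\beta$, so ellipticity on the kernel tolerates singular values of $T$ of order $\beta\sqrt\alpha$.

**5.3. A Tree with a Hidden Outlet.** Let $V$ be the complete binary tree of depth $n$, with root $o$ and $m=2^n$ leaves. A vertex $\lambda$ has depth $|\lambda|$, and its children, if any, are $\lambda0$ and $\lambda1$. Let $\rho:=5/4$, so that $1<\rho<\sqrt2$. For a leaf $k$ define $T_k:\mathbb R^V\to\mathbb R^{V\cup\{*\}}$ by

$$
(T_kv)_*=v_o,\qquad
(T_kv)_\lambda=\begin{cases}v_{\lambda0}+v_{\lambda1}-\rho v_\lambda,&|\lambda|<n,\\ v_\lambda,&|\lambda|=n,\ \lambda\ne k,\\ 0,&\lambda=k.\end{cases} \tag{5.3.1}
$$

These equations describe a flow which enters at the root, is amplified by $\rho$ at each vertex, and can leave only through $k$. Let $v^k_\lambda:=\rho^{|\lambda|-n}$ on the path from $o$ to $k$, and $v^k_\lambda:=0$ elsewhere. Then $T_kv^k$ has the single nonzero entry $\rho^{-n}$ at position $*$. In particular, it does not depend on $k$.

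LEMMA 5.3. *One has $\|T_k\|\le3$ and $\|v\|^2\le Cm\|T_kv\|^2$ with an absolute constant $C$.*

**Proof:** The absolute row and column sums are at most $2+\rho$ and $1+\rho$, respectively. Schur's test gives the first claim.

Let $d=T_kv$ and $\Sigma_l:=\sum_{|\lambda|=l}v_\lambda$. Then $\Sigma_0=d_*$ and $\Sigma_{l+1}=\rho\Sigma_l+\sum_{|\lambda|=l}d_\lambda$ for $l<n$. Since $\rho<\sqrt2$,

$$
|\Sigma_n|\le\Big(\rho^n+\sum_{l<n}\rho^{n-1-l}2^{l/2}\Big)\|d\|\le C\sqrt m\,\|d\|.
$$

At the leaves other than $k$ we have $v_\lambda=d_\lambda$. Subtracting their sum from $\Sigma_n$ gives $|v_k|\le C\sqrt m\|d\|$.

The vector $v':=v-v_kv^k$ agrees with $d$ on all leaves, and $v'_{\lambda0}+v'_{\lambda1}-\rho v'_\lambda=d_\lambda$ at all other vertices. Its norms $b_l$ on the levels $l$ therefore satisfy

$$
b_n\le\|d\|,\qquad b_l\le\rho^{-1}\big(\sqrt2\,b_{l+1}+\|d\|\big).
$$

As $\sqrt2/\rho>1$, we get $b_l\le C(\sqrt2/\rho)^{n-l}\|d\|$ and hence $\|v'\|\le C\sqrt m\|d\|$. Finally, $\|v^k\|\le C$ because $\rho>1$. ∎

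PROPOSITION 5.4. *Let $s>0$ and let $\kappa$ exceed a suitable absolute constant. For every $N\ge1$, each of the classes (I), (II) contains a family of $5$-sparse problems with solutions in $U^s$ that satisfies the hypotheses of Lemma 5.1 with $m\sim\kappa$ and $a\sim N^{-1/\tau}$. All members of the family have the same right-hand side.*

**Proof:** With $C$ from Lemma 5.3, let $m$ be the largest power of two such that $32Cm\le\kappa$. We may assume $m\ge4$. Let $T$ be the direct sum of $\frac14T_{j_1},\dots,\frac14T_{j_N}$ and infinitely many further copies of $\frac14T_k$ with a fixed leaf $k$. Then (5.2.1) holds. Use the construction of Section 5.2 with

$$
v:=a\,(v^{j_1},\dots,v^{j_N},0,0,\dots).
$$

For $0<t\le a$, the number of entries of $v$ of size at least $t$ is at most $N(1+\log_\rho(a/t))\lesssim N(a/t)^\tau$. Hence $x\in U^s$ for $a=cN^{-1/\tau}$ with a suitable $c=c(s)>0$.

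The rows of $T$ have at most three entries and its columns at most two. The matrix $T^TT$ couples a vertex only to itself, its parent, its sibling and its children. Thus $L$ is $5$-sparse.

Neither $Tv$ nor $T^TTv$ depends on $j$, which gives (2). In both $T$ and $T^TT$, the only entries that depend on $j$ are the entries $(k,k)$ for a leaf $k$ in a copy $i\le N$, and each is determined by whether $j_i=k$. This gives (1). Finally, $\|v^k-v^{k'}\|\ge1$ for $k\ne k'$, which gives (3). ∎

**5.4. Slowly Decaying Solutions.** For $s<1/2$ it is more expensive still to locate the relevant part of the data.

PROPOSITION 5.5. *Let $0<s<1/2$ and $\kappa\ge\kappa_0(s)$. For every $N\ge1$, each of the classes (I), (II) contains a family of $5$-sparse problems with solutions in $U^s$ that satisfies the hypotheses of Lemma 5.1 with $m\sim\kappa^{1/(2s)}$ and $a=(3N)^{-1/\tau}$. All members of the family have the same matrix.*

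**Proof:** We use the same tree. Let $q:=2^{-1/\tau}$ and let $\lambda^-$ be the parent of $\lambda$. Define $T^\circ v$ to consist of the differences $v_\lambda-qv_{\lambda^-}$ for $\lambda\ne o$, followed by the values of $v$ at the leaves. The rows of $T^\circ$ have at most two entries, its columns at most three, and $\|T^\circ\|\le3$.

The vector $v^\circ_\lambda:=q^{|\lambda|}$ has vanishing differences and leaf values $m^{-1/\tau}$. It satisfies $\|v^\circ\|\lesssim1$, and at most $2t^{-\tau}$ of its entries have size at least $t$.

Let $d=T^\circ v$ and $v':=v-v_ov^\circ$. Then $v'_o=0$ and $v'_\lambda=qv'_{\lambda^-}+d_\lambda$ for $\lambda\neq o$. Hence $\|v'\|\le\sqrt2\,q\|v'\|+\|d\|$. Since $\sqrt2\,q=2^{-s}<1$, it follows that $\|v'\|\lesssim\|d\|$. Restricting $v_ov^\circ=v-v'$ to the leaves gives $|v_o|m^{-s}\le\|d\|+\|v'\|$. Therefore

$$
\|v\|^2\le C(s)\,m^{2s}\|T^\circ v\|^2 .
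$$

Let $m\ge4$ be the largest power of two with $32C(s)m^{2s}\le\kappa$. The direct sum $T$ of infinitely many copies of $\frac14T^\circ$ satisfies (5.2.1).

Single out $N$ disjoint groups of $m$ copies each. Let $v$ equal $av^\circ$ on copy $j_i$ of group $i$, for $i=1,\dots,N$, and zero elsewhere. Form the problem of Section 5.2. Then append $Nm$ uncoupled components to $u$, on which $A$ is the identity and $B$ vanishes, and give them the value $am^{-1/\tau}$. The problem stays in its class. It is $5$-sparse, because $T^TT$ couples a vertex only to itself, its parent and its children.

The solution has at most $2N(a/t)^\tau+N(a/t)^\tau=t^{-\tau}$ entries of size at least $t$, so it lies in $U^s$.

All entries of $Tv$ and $T^TTv$ are at most $\frac14am^{-1/\tau}$ in modulus. The first $Nm$ list queries therefore return only the appended components, which gives (2). A row query reveals at most whether one particular copy is occupied, which gives (1). Taking for $\Lambda_i$ the coordinates of $v$ in group $i$ gives (3). ∎

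**5.5. The Main Result.** We can now combine the two sides.

THEOREM 5.6. *For every $s>0$ there are $c,\kappa_0,\varepsilon_0>0$ with the following property. Consider class (I) or (II) with $\kappa\ge\kappa_0$, and let $D\ge5$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a deterministic or randomized algorithm in the model of Section 2.3 has root mean square error at most $\varepsilon$ on all $D$-sparse problems of the class with $x\in U^s$. Then on one of these problems its expected number of queries is at least*

$$
c\,\kappa^{\max\{1,\,1/(2s)\}}\,\varepsilon^{-1/s}. \tag{5.5.1}
$$

*The cost of* **SOLVE** *exceeds (5.5.1) by at most a factor $C(s,D)$ for $s<1/2$, $C(s,D)\log^4\kappa$ for $s=1/2$, and $C(s,D)\log^2\kappa$ for $s>1/2$.*

**Proof:** Use Proposition 5.4 for $s\ge1/2$ and Proposition 5.5 for $s<1/2$. In both cases $m\sim\kappa^{\max\{1,1/(2s)\}}$ and $a=c_2N^{-1/\tau}$ with $c_2=c_2(s)$. Set

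$$
\varepsilon_0:=c_2/8,\qquad N:=\lfloor(\varepsilon_0/\varepsilon)^{1/s}\rfloor\sim\varepsilon^{-1/s}.
$$

If the algorithm made at most $Nm/20$ queries in expectation on every problem, Lemma 5.1 would give a problem with root mean square error at least $c_2N^{-s}/4\ge2\varepsilon$. This contradiction proves (5.5.1). The last assertion is Theorem 4.4(a). ∎

## 6. Consequences for Adaptive Uzawa Schemes

The examples of Section 5 satisfy the hypotheses of [8, Theorem 4.8] for every $s^*$, with the sequence spaces as underlying Hilbert spaces and their canonical bases. They therefore limit every improvement of that theorem that keeps its generality.

**6.1. Conjugate Gradients.** Take $\alpha=1/2$ and $\beta$ small in class (I). The examples then have $A=I$, so the inner problems of the Uzawa iteration are trivial. The Schur complement has condition number at most $\beta^{-2}$, and exact conjugate gradient steps halve the energy error in $O(\beta^{-1})$ iterations. Nevertheless every algorithm needs $\gtrsim\beta^{-2}\varepsilon^{-1/s}$ queries. No choice of tolerances or coarsening rules can turn the smaller iteration count into a worst case work bound of order $\beta^{-1}\varepsilon^{-1/s}$.

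**6.2. Squaring of the Condition Number.** Let $s>1/2$ and $\alpha=\beta^2=1/K$ with $K$ large, and consider $D$-sparse problems with $D\ge5$ fixed. By Remark 2.1, all matrices in both classes have condition number $O(K)$. In class (I), $O(K\log^2K\,\varepsilon^{-1/s})$ operations suffice. In class (II), every algorithm needs $\gtrsim K^2\varepsilon^{-1/s}$ in the worst case. The aim of avoiding the squared condition number can thus be met under full ellipticity. Under ellipticity on the kernel it cannot be met by an augmented Lagrangian or by any other method.

**6.3. Scope.** The lower bounds are worst case statements about classes of matrices. They do not exclude faster methods for one fixed operator, such as the Stokes operator on a given domain. They remain valid for the larger class in which $A$ may be indefinite off the kernel, whereas our upper bound needs $A\ge0$. Unlike the scheme of [8], **SOLVE** uses $s$ and a bound for the weak $\ell_\tau$ norm of the solution. We do not know whether the logarithmic factors for $s\ge1/2$, or the factor $\kappa^{3/\bar s}$ in Theorem 4.4(b), can be removed.

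## References

[1] A. Andoni, R. Krauthgamer, and Y. Pogrow, On solving linear systems in sublinear time, arXiv:1809.02995.

[2] K. Axiotis and M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, *J. Mach. Learn. Res.* **22**(122) (2021), 1–47.

[3] M. Benzi, G.H. Golub, and J. Liesen, Numerical solution of saddle point problems, *Acta Numerica* **14** (2005), 1–137.

[4] Y. Carmon, Y. Jin, A. Sidford, and K. Tian, Coordinate methods for matrix games, arXiv:2009.08447.

[5] A. Cohen, W. Dahmen, and R. DeVore, Adaptive wavelet methods for elliptic operator equations: convergence rates, *Math. Comp.* **70** (2001), 27–75.

[6] A. Cohen, W. Dahmen, and R. DeVore, Adaptive wavelet methods II: beyond the elliptic case, *Found. Comput. Math.* **2** (2002), 203–245.

[7] G. Cui, Z. Wei, and M. Yang, Revisiting local push: faster algorithms and optimal query complexity for PageRank and effective resistance, arXiv:2609.12076.

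[8] S. Dahlke, W. Dahmen, and K. Urban, Adaptive wavelet methods for saddle point problems: optimal convergence rates, Report 01–07, Zentrum für Technomathematik, Universität Bremen, 2001; *SIAM J. Numer. Anal.* **40** (2002), 1230–1262. Numbering refers to the report.

[9] G. Di Fratta, T. Führer, G. Gantner, and D. Praetorius, Adaptive Uzawa algorithm for the Stokes equation, arXiv:1812.11798.

[10] M. Feischl, Optimal adaptivity for a standard finite element method for the Stokes problem, arXiv:1710.08289.

[11] T. Gantumur, H. Harbrecht, and R. Stevenson, An optimal adaptive wavelet method without coarsening of the iterands, *Math. Comp.* **76** (2007), 615–629.

[12] U. Ghai, E. Hazan, and Y. Singer, Exponentiated gradient meets gradient descent, in: *Algorithmic Learning Theory*, 2020.

[13] J. Kivinen and M.K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, *Inform. and Comput.* **132** (1997), 1–63.

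[14] Y. Kondratyuk and R. Stevenson, An optimal adaptive finite element method for the Stokes problem, *SIAM J. Numer. Anal.* **46** (2008), 747–775.

[15] W. Krendl, V. Simoncini, and W. Zulehner, Stability estimates and structural spectral properties of saddle point problems, arXiv:1202.3330.

[16] H. Lin, V. Mirrokni, and D.P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[17] D. Martínez-Rubio, E. Wirth, and S. Pokutta, Accelerated and sparse algorithms for approximate personalized PageRank and beyond, arXiv:2303.12875.

[18] L. Mescheder, S. Nowozin, and A. Geiger, The numerics of GANs, in: *Advances in Neural Information Processing Systems* **30**, 2017.

[19] S. Shalev-Shwartz, N. Srebro, and T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, *SIAM J. Optim.* **20** (2010), 2807–2832.

[20] P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, *IEEE Trans. Automat. Control* **52** (2007), 1680–1685.

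[21] B. Zhou, Accelerated local algorithms for personalized and regularized PageRank, arXiv:2609.14918.
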